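# $O(n)$ Connections are Not Enough for Every Input: Uniform Approximability of Sparse Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Transformers with $O(n)$ connections per attention layer are universal approximators in $L^p$, even when the embedding dimension equals the dimension $d$ of the input tokens. An $L^p$ guarantee, however, allows large errors on some inputs. How many connections does a layer need if the error must be small on every input? We show that it can need all of them. For every $d$ and infinitely many $n$, uniform universality requires a layer with $n^2-O(n^{9/5})$ connections. For every $n\ge2$ and infinitely many $d$, it requires a layer with all $n^2$. These bounds hold for all sparsity patterns, including expanders, and for any depth, number of heads and feed-forward width. Doubling the embedding dimension restores uniform universality for every strongly connected pattern, and the factor two is optimal for the Strided and Star patterns. The hard target is an immersion of a homotopy sphere that represents Mahowald's class $\eta_j$.

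## 1 Introduction

A self-attention layer [29] connects every pair of its $n$ tokens. Sparse Transformers save computation by deleting most of these $n^2$ connections [6, 11, 26, 32]. The main theoretical support for doing so is a theorem of Yun et al. [31]: deep Transformers with $O(n)$ connections per layer approximate every continuous sequence-to-sequence function in $L^p$. The embedding dimension in that theorem is just the dimension $d$ of the input tokens.

This guarantee holds only on average. The construction rounds the input to a grid, and it is allowed to fail near the walls of the grid cells. One may suspect that this is an artifact of the proof, since wider Transformers are known to approximate uniformly. We therefore ask: *how many connections per layer does the theorem need in the uniform norm?*

It can need all of them, and the reason is memory. A layer overwrites all tokens at once. To evaluate it one token at a time, one has to keep copies of the old tokens that are still needed, and a sparse layer needs fewer copies than a dense one. The same spare memory serves every layer, so depth does not help. We show that some continuous targets need almost an entire second copy of the sequence.

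### 1.1 Summary of contributions

- We prove a lower bound for arbitrary continuous layers in terms of a graph parameter of the sparsity pattern (Theorem 1). At embedding dimension $d$, uniform universality can require $n^2-O(n^{9/5})$ connections in one layer, and for suitable $d$ all $n^2$ (Corollary 2).
- For patterns with $O(n)$ connections, the error does not vanish as $n$ grows. It is bounded below by a constant for targets with values in $[0,1]^{d\times n}$ (Theorem 3).
- We check that sparsity is the cause. One dense layer has no such obstruction when $d=1$, or for any $d$ with rotary position embeddings (Proposition 4).
- We show that embedding dimension $2d$ suffices for every strongly connected pattern. At infinitely many lengths it is the exact minimum for the Strided and Star patterns (Theorem 5).

## 2 Preliminaries and related works

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. The columns $Z_k$ of a matrix $Z$ are its tokens, and $Z_A$ is the submatrix with columns in $A$. We write $|\cdot|$ for the entry-wise maximum norm and $\|f\|_\infty=\sup_{X\in[0,1]^{d\times n}}|f(X)|$. A class is *uniformly universal* if it approximates every continuous $f:[0,1]^{d\times n}\to\mathbb R^{d\times n}$ arbitrarily well in this norm. Throughout, $n\ge2$ and
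$$M=2^j,\qquad j\ge4 .$$

### 2.2 Sparse Transformers and their $L^p$ approximation power

A *sparsity pattern* is a family $\mathcal A=(A_k)_{k\in[n]}$ with $k\in A_k\subseteq[n]$. Token $k$ attends to the tokens in $A_k$, and the number of connections is $\sum_k|A_k|$. A sparse Transformer block [31] is
$$\mathrm{SAttn}(Z)_k=Z_k+\sum_{i=1}^h W_O^iW_V^iZ_{A_k}\,\rho\big[(W_K^iZ_{A_k})^TW_Q^iZ_k\big],$$
$$\mathrm{STB}(Z)=\mathrm{SAttn}(Z)+W_2\,\mathrm{ReLU}(W_1\mathrm{SAttn}(Z)).$$
It has $h$ heads of size $m$ and $r$ hidden units. As in [31], biases are allowed but not displayed. The probability map $\rho$ sends a vector of scores to a probability vector.

The blocks cycle through a finite list of patterns. A network of *embedding dimension* $D\ge d$ pads its input with $D-d$ zero rows, adds a trainable positional embedding $E$, applies the blocks, and outputs the first $d$ rows.

Yun et al. prove $L^p$ universality with $D=d$ and $(h,m,r)=(2,1,4)$, extending the dense case [30]. They assume that the union of the patterns is strongly connected and has a Hamiltonian path. They also assume the following property of $\rho$, which softmax has.

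**Hardmax condition.** For all $\zeta,\delta>0$ there is $\tau>0$ such that $\rho[\tau v]$ puts mass at least $1-\delta$ on the largest entry of $v$, whenever that entry exceeds all others by at least $\zeta$.

Related $L^p$ theorems cover patterns containing a star [32] and expander patterns [26]. Cheng et al. [5] show that connectivity alone suffices.

### 2.3 Uniform approximation

Known uniform approximation theorems for Transformers use additional resources. For example, Liu et al. [23] add linear layers that act across the sequence. De Feo [10] uses embedding dimension $2d+O(1)$ and treats targets whose dependence on the tokens respects the mask. We know of no earlier lower bound on the number of connections that holds at unlimited depth and precision and goes beyond connectivity.

The closest lower bounds concern narrow feed-forward networks from $\mathbb R^N$ to $\mathbb R^N$. For ReLU, width $2N$ suffices [14], and an analogous bound holds for residual networks [33]. Narrow networks with monotone activations are limits of projections of injective maps [18, 17]. Hwang [17] used this to show that width $2N$ is necessary for $N=2$. Chu and Weinkove [7] extended his result to $N\in\{3,4,7,8\}$ by immersing projective spaces. We use the same reduction to injective maps, but we need a nearly sharp obstruction in arbitrarily large dimension.

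## 3 Uniform approximation theorems for sparse Transformers

### 3.1 A framework of local layers

Our lower bounds use only two properties of a block. A *local layer* with pattern $\mathcal A$ is any continuous map $T:\mathbb R^{D\times n}\to\mathbb R^{D\times n}$ such that $T(Z)_k$ depends only on $Z_{A_k}$. A *local network* pads its input, applies finitely many local layers, and outputs the first $d$ rows. The patterns may change arbitrarily from layer to layer, but they do not depend on the input.

This covers sparse Transformers with any $h,m,r$ and any continuous $\rho$, such as softmax or $\alpha$-entmax. Positional embeddings and continuous token-wise encoders, decoders and normalizations can be absorbed into the layers. If the heads of a layer have different patterns, we use their union.

### 3.2 The overhead of a sparsity pattern

Given an ordering of the tokens, let $c_t$ be the number of tokens among the first $t$ that are attended to by some token outside the first $t$. The *overhead* of $\mathcal A$ is
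$$b(\mathcal A)=1+\min_{\text{orderings}}\ \max_t\ c_t .$$
This is one plus the vertex separation number. For symmetric patterns, that number equals the pathwidth [20]. The dense pattern has overhead $n$.

An *$s\times s$ hole* is a pair of sets $I,J\subseteq[n]$ of size $s$ such that no token of $I$ attends to a token of $J$.

We also recall two standard patterns. Strided [6] alternates between the window $[n]\cap[k-\lceil w/2\rceil,k+\lfloor w/2\rfloor]$ and the residue class of $k$ modulo $w$, where $w\ge2$. In Star [11], tokens $1,\dots,n-1$ lie on a cycle. Each attends to the tokens within distance $w$ and to token $n$, which attends to all tokens.

**Lemma 1.** *A pattern with an $s\times s$ hole has overhead at most $n-s$. Both Strided layers have overhead at most $\max\{w,n/w\}+1$, and Star has overhead at most $2w+2$.*

### 3.3 Sparse Transformers are not uniform approximators

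**Theorem 1.** *Let $dn>M$. There is a continuous $f:[0,1]^{d\times n}\to\mathbb R^{d\times n}$ with the following property. If $g$ is a local network of embedding dimension $D$, all of whose layers have overhead at most $b$, and*
$$D(n+b)\le 2M-3,$$
*then $\|f-g\|_\infty\ge1$.*

When $D=d$, the left side is at most $2dn$, with equality for $b=n$. So if $dn$ is just above a power of two, there is almost no room to remove connections.

**Corollary 2.** *Let $g$ be a local network with $D=d$ and $\|f-g\|_\infty<1$, where $f$ is the target of Theorem 1.*

*(a) Fix $d$, and let $M\ge d$ and $n=\lfloor M/d\rfloor+1$. Then some layer of $g$ has at least $n^2-2n^{9/5}-4n$ connections.*

*(b) Fix $n$, and let $d=\lfloor M/n\rfloor+1$ with $M$ so large that $d\ge2n+3$. Then some layer of $g$ has all $n^2$ connections.*

*Proof.* (a) Here $dn\le M+d$, so $d(2n-5)\le2M-3$. By Theorem 1 and Lemma 1, some layer has no $5\times5$ hole. By the Kővári–Sós–Turán theorem [21], an $n\times n$ zero-one matrix with no $5\times5$ all-one submatrix has at most $4^{1/5}n^{9/5}+4n$ ones. Apply this to the missing connections.

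(b) Here $dn\le M+n$, so $d(2n-1)\le 2M+2n-d\le2M-3$. Hence some layer has no $1\times1$ hole. ∎

The theorem applies at familiar sizes. Take $d=1024$ and $n=257$, as for 256 image patches and a class token, and let $M=2^{18}$. Then a $3\times3$ hole in each layer already rules out uniform universality at $D=d$.

Theorem 1 does not bound the range of $f$. For patterns with $O(n)$ connections we can normalize the range, and also cover a set of lengths of positive lower density.

**Theorem 3.** *For every $C\ge1$ there are $\epsilon,\theta>0$, depending only on $C$, with the following property. Fix $d$, let $M$ be sufficiently large, and suppose $(1+\theta)M\le dn\le(1+2\theta)M$. Then some continuous $f:[0,1]^{d\times n}\to[0,1]^{d\times n}$ satisfies $\|f-g\|_\infty\ge\epsilon$ for every local network $g$ with $D=d$ and at most $Cn$ connections per layer.*

These results are consistent with [31]. Sparse Transformers still converge to $f$ in $L^p$. By the Arzelà–Ascoli theorem, their Lipschitz constants must diverge as they do.

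### 3.4 Analysis of existing Transformers

A single dense local layer can be any continuous map. To attribute the lower bound to sparsity, we should check that actual dense attention also escapes it.

With rotary position embeddings [28], the score of key $l$ for query $k$ is
$$\langle R^l(W_KZ_l+b_K),\,R^k(W_QZ_k+b_Q)\rangle,$$
where $R$ is a fixed block-diagonal matrix of plane rotations.

**Proposition 4.** *Consider one dense softmax attention layer with a positional embedding, $D=d$, and any number of heads. This class is uniformly universal (a) for $d=1$, with heads of size one, and (b) for every $d$, with rotary heads of size $2n$ that use $n$ distinct angles in $(0,\pi)$.*

In these cases, the target in Corollary 2 can be replaced by one dense attention layer, with error threshold $1/2$ in place of $1$. Together with Corollary 2(b), the proposition also gives a classification. *A cycle of patterns makes rotary Transformers with $D=d$ and unrestricted heads uniformly universal for every $d$ if and only if one of the patterns is dense.*

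Finally, we determine how much extra width compensates for sparsity.

**Theorem 5.** *(a) Suppose that the union of the patterns is strongly connected and that $\rho$ satisfies the hardmax condition. Then sparse Transformers with $(h,m,r)=(2,1,4)$ and $D=2d$ are uniformly universal.*

*(b) Let $n=\lfloor M/d\rfloor+1$. Local networks with $D<2d$ and overheads at most $b$ are not uniformly universal if $n\ge2d(b+1)+3$.*

By Lemma 1, part (b) applies for all large $M$ to Star with fixed $w$ and to Strided with $w=\lceil\sqrt n\rceil$. At these lengths, their minimum embedding dimension with softmax is $d$ in $L^p$ and exactly $2d$ in the uniform norm.

## 4 Proof sketch and discussion

### 4.1 Sketch of proof of Theorem 1

The proof has three steps. The lemmas are proved in the appendix.

**Step 1.** We evaluate the network one token at a time in $n+b$ registers. Each operation is a limit of homeomorphisms, which gives the following.

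**Lemma 2.** *Let $g$ be a local network of embedding dimension $D$ with overheads at most $b$. For every $\delta>0$ there is an injective continuous map $[0,1]^{d\times n}\to\mathbb R^{D(n+b)}$ whose first $dn$ coordinates are within $\delta$ of $g$.*

**Step 2.** We find an immersed sphere whose self-intersections cannot be removed even after nearly doubling the ambient dimension. Recall that a regular homotopy is a homotopy through immersions.

**Lemma 3.** *There are a smooth manifold $\Sigma$ homeomorphic to $S^M$ and a smooth immersion $F:\Sigma\to\mathbb R^{M+1}$ such that $(F,0):\Sigma\to\mathbb R^{2M-3}$ is not regularly homotopic to an embedding.*

**Step 3.** We show that this obstruction survives perturbations that are merely continuous.

**Lemma 4.** *After $F$ is multiplied by a suitable constant, there is no injective continuous map $G=(G',G''):\Sigma\to\mathbb R^{M+1}\times\mathbb R^{M-4}$ with $|G'-F|<1$ everywhere.*

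To finish, use a homeomorphism to identify $\Sigma$ with a round sphere in $[0,1]^{M+1}\subseteq[0,1]^{dn}$. Put $f=(F,0)$ on this sphere, and extend $f$ to the cube by Tietze's theorem. Suppose that $\|f-g\|_\infty<1$ and $D(n+b)\le2M-3$. Apply Lemma 2 with $\delta<1-\|f-g\|_\infty$, restrict to the sphere, and append zero coordinates. The resulting map contradicts Lemma 4. ∎

### 4.2 Key challenges in the proof

Bounded-degree expanders can have overhead $cn$ for any fixed $c<1$. A superlinear bound on the connections therefore needs a target on $\mathbb R^{dn}$ that forces $(2-o(1))dn$ coordinates. Projective spaces give such targets when they immerse in codimension one, but this happens in only five dimensions [7]. Mahowald's family provides an infinite supply.

The hard instance must also fit inside the input space. The framed manifold of Lemma 3 has no framed smooth embedding in low codimension. However, $f$ only has to be continuous, so a topological embedding is enough, and a homotopy sphere has one in codimension one. The smooth structure is used only to prove that the approximation fails.

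The phenomenon in Lemma 3 is classical. Hsiang, Levine and Szczarba [16] found a homotopy 16-sphere with nontrivial normal bundle in $\mathbb R^{29}$. Equivariant obstructions to approximation by embeddings, as in Step 3, are also well studied [1], as is in-place evaluation over finite alphabets [4]. Our contribution is to combine these tools into a lower bound on attention.

Lemma 4 also has a consequence for feed-forward networks with a continuous monotone activation. By [7, §5], networks of width at most $2M-3$ are limits of projections of injective maps into $\mathbb R^{2M-3}$. Hence for $N=2^j+1\ge17$, uniform approximation of maps $\mathbb R^N\to\mathbb R^N$ needs width at least $2N-4$. For ReLU this is within four of the upper bound [14]. The bound recorded in [7] for these $N$ is $N+1$.

## 5 Conclusion

At embedding dimension $d$, sparse attention is universal on average but need not be universal in the worst case, even if each layer omits just one connection. Doubling the embedding dimension removes the obstruction.

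Our results have three limits. The near-quadratic bound is proved only when $dn$ is slightly above a power of two, and we do not know whether it holds at other sizes. The lower bounds do not cover input-dependent patterns. Finally, for $d\ge2$ we leave open whether dense softmax attention without rotary embeddings is uniformly universal at $D=d$.

## A Outline and cited results

Appendices B–D prove Lemmas 1–4. Appendices E–G prove Theorem 3, Proposition 4 and Theorem 5. We use the following published results from topology. Here $\pi_M^s$ is the $M$-th stable homotopy group of spheres, which the Pontryagin–Thom construction identifies with the group of framed cobordism classes.

**(T1)** [24] The class $h_1h_j$ survives the mod 2 Adams spectral sequence and detects a nonzero element $\eta_j\in\pi^s_M$.

**(T2)** [3, 8]; see also [25, §3.3]. The differential algebra $\Lambda$ has an $\mathbb F_2$-basis of admissible monomials $\lambda_{a_1}\cdots\lambda_{a_s}$, meaning $2a_i\ge a_{i+1}$. Such a monomial has stem $\sum a_i$ and filtration $s$. The differential satisfies
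$$\partial\lambda_a=\sum_{1\le i\le a/2}\binom{a-i}{i}\lambda_{a-i}\lambda_{i-1}.$$
The homology of $\Lambda$ is the Adams $E_2$-term, and $\lambda_{M-1}\lambda_1$ represents $h_1h_j$. The subcomplex $\Lambda(k)$ spanned by the admissible monomials with $a_1<k$, together with $1$, is the $E_1$-term of a spectral sequence for the 2-primary homotopy of $S^k$. Stabilization maps it to the Adams spectral sequence, through the inclusion $\Lambda(k)\subset\Lambda$.

**(T3)** [19, 27] In a dimension $M\ge8$ divisible by four, every element of $\pi_M^s$ is represented by a stably framed manifold homeomorphic to $S^M$.

**(T4)** [15] Every stable framing of a closed $M$-manifold is induced, up to homotopy, by an immersion into $\mathbb R^{M+1}$ with a trivialized normal line.

For the last two results, $\Sigma$ is a closed smooth $M$-manifold and $\widetilde\Sigma=\{(x,y)\in\Sigma^2:x\ne y\}$. A map $\widetilde\Sigma\to S^{q-1}$ is *equivariant* if exchanging $x$ and $y$ changes its sign.

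**(T5)** [12] If $2q\ge3(M+1)$, every continuous equivariant map $\widetilde\Sigma\to S^{q-1}$ is equivariantly homotopic to the normalized difference $e(x)-e(y)$ of some smooth embedding $e:\Sigma\to\mathbb R^q$.

**(T6)** [13] If $2q>3M+1$, two immersions $\Sigma\to\mathbb R^q$ are regularly homotopic whenever their normalized differentials, as maps from the unit tangent bundle to $S^{q-1}$, are homotopic through maps that are odd on each fiber.

## B Proof of Lemmas 1 and 2 (Step 1)

### B.1 Proof of Lemma 1

Let $I,J$ be an $s\times s$ hole. These sets are disjoint, since $k\in A_k$. Order the tokens with $J$ first and $I$ last. If $t<n-s$, then $c_t\le n-s-1$. If $n-s\le t<n$, all remaining tokens lie in $I$ and do not attend to $J$. Hence $c_t\le t-s\le n-s-1$.

For the Strided window, the natural order gives $c_t\le\lceil w/2\rceil$. For the other Strided layer, list the residue classes one after another, which gives $c_t\le n/w$.

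For Star, use the order $n,1,2,\dots,n-1$. Only token $n$, tokens $1,\dots,w$, and the $w$ most recently listed tokens can contribute to $c_t$. ∎

### B.2 Proof of Lemma 2

Let $q=D(n+b)$. Let $\mathcal H$ be the set of maps $\mathbb R^q\to\mathbb R^q$ that are locally uniform limits of homeomorphisms. Composition is continuous for locally uniform convergence, so $\mathcal H$ is closed under composition.

View $\mathbb R^q$ as $n+b$ registers, each holding a vector in $\mathbb R^D$. The following operations belong to $\mathcal H$:

1. permuting the registers;
2. adding to one register a continuous function of the others;
3. setting one register to zero.

The first two are homeomorphisms. The third is the limit of multiplying the register by a small positive number.

Let $T$ be a layer of $g$, and number the tokens in an order that attains its overhead. Start from $(Z,0)$. We maintain the following state after $t$ steps:

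- $t$ registers hold $T(Z)_1,\dots,T(Z)_t$;
- $n-t$ registers hold $Z_{t+1},\dots,Z_n$;
- $c_t\le b-1$ registers hold the earlier inputs that later tokens attend to;
- all other registers are zero.

At least one register is zero, and all inputs needed for $T(Z)_{t+1}$ are present. Add $T(Z)_{t+1}$ to a zero register, and erase the inputs that are no longer needed. After $n$ steps and a permutation, the state is $(T(Z),0)$.

Composing over the layers gives an element of $\mathcal H$ that computes $g$ on padded inputs. Approximate it within $\delta$ by a homeomorphism on the compact set of padded inputs. Restrict this homeomorphism to that set, and list the output coordinates first. ∎

## C Proof of Lemma 3 (Step 2)

### C.1 The class $\eta_j$ does not come from $S^{M-3}$

This fact is known. We derive it from (T1) and (T2) for completeness.

Suppose that $\eta_j$ is the stabilization of $\alpha\in\pi_{2M-3}(S^{M-3})$. The complex $\Lambda(M-3)$ has no monomial of stem $M$ and filtration less than two. So $\alpha$ has filtration at least two, and its class in filtration two is represented by a cycle in $\Lambda(M-3)$. No Adams differential hits filtration two in this stem, because filtration zero is concentrated in stem zero. By naturality, this cycle therefore represents $h_1h_j$ in the homology of $\Lambda$.

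The only monomial of stem $M+1$ and filtration one is $\lambda_{M+1}$. Hence $h_1h_j$ has exactly two representatives:
$$\lambda_{M-1}\lambda_1\qquad\text{and}\qquad\lambda_{M-1}\lambda_1+\partial\lambda_{M+1}.$$
The first is not in $\Lambda(M-3)$. All terms of the second are admissible, and $\lambda_{M-3}\lambda_3$ appears with coefficient $\binom{M-3}{4}$. This coefficient is odd by Lucas's theorem. So the second is not in $\Lambda(M-3)$ either, a contradiction.

### C.2 The immersion

By (T3), represent $\eta_j$ by a stably framed manifold $\Sigma$ homeomorphic to $S^M$. By (T4), the framing is induced by an immersion $F:\Sigma\to\mathbb R^{M+1}$. The normal line of $F$ and the $M-4$ additional coordinate directions frame the normal bundle of $(F,0):\Sigma\to\mathbb R^{2M-3}$.

Suppose that $(F,0)$ is regularly homotopic to an embedding. Transport the normal framing along the homotopy. This gives a framed submanifold of $\mathbb R^{2M-3}$, of codimension $M-3$, with the same stable framing up to homotopy. Its Pontryagin–Thom map $S^{2M-3}\to S^{M-3}$ stabilizes to $\eta_j$, contradicting §C.1. ∎

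## D Proof of Lemma 4 (Step 3)

Fix a Riemannian metric on $\Sigma$. Since $F$ is an immersion of a compact manifold, there is $r_0>0$ such that $F(x)\ne F(y)$ whenever $0<\mathrm{dist}(x,y)\le2r_0$. Rescale $F$ so that
$$|F(x)-F(y)|\ge3\qquad\text{whenever } r_0\le\mathrm{dist}(x,y)\le2r_0 .$$

Suppose that $G$ exists, and put $q=2M-3$. Let $\chi\in[0,1]$ be a continuous function of $\mathrm{dist}(x,y)$ that equals $0$ up to $r_0$ and equals $1$ from $2r_0$ on. Define
$$\Psi(x,y)=(1-\chi)\big(F(x)-F(y),\,0\big)+\chi\big(G(x)-G(y)\big)\in\mathbb R^q .$$

This map has no zero on $\widetilde\Sigma$:

- At distances up to $r_0$, this follows from the choice of $r_0$.
- At distances from $2r_0$ on, it follows from the injectivity of $G$.
- In between, the first $M+1$ coordinates of $\Psi$ are within $2$ of $F(x)-F(y)$, which has norm at least $3$.

Normalizing $\Psi$ therefore gives an equivariant map $\widetilde\Sigma\to S^{q-1}$. Since $M\ge16$, we have $2q\ge3(M+1)$. By (T5), this map is equivariantly homotopic to the normalized difference of a smooth embedding $e$.

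Restrict the homotopy to the pairs $(\exp_x(tv),\exp_x(-tv))$, where $v$ is a unit tangent vector at $x$ and $t>0$ is small and fixed. This gives a homotopy of maps on the unit tangent bundle that are odd in $v$. On these pairs $\chi=0$. Letting $t\to0$ deforms the two ends, through odd maps, to the normalized differentials of $(F,0)$ and $e$.

By (T6), $(F,0)$ is regularly homotopic to $e$. This contradicts Lemma 3, which is unaffected by rescaling $F$. ∎

## E Proof of Theorem 3

Put $\theta=1/(10C+5)$ and $s=\lfloor n/(2C+1)\rfloor$.

**Every layer has a large hole.** If there are at most $Cn$ connections, at least $n/2\ge s$ tokens have $|A_k|\le2C$. Any $s$ of them attend to at most $2Cs\le n-s$ tokens in total. So there is an $s\times s$ hole. Since $sd\ge5\theta dn-d\ge5\theta M-d$, we have
$$q:=d(2n-s)\le2(1+2\theta)M-5\theta M+d\le2M-3$$
for large $M$.

**Wrapping the target around tori.** Let $a=\lceil2/\theta\rceil$. The torus $\mathbb T^a=\mathbb R^a/\mathbb Z^a$ embeds as a two-sided smooth hypersurface in $\mathbb R^{a+1}$. Fix an open embedding $\iota:\mathbb T^a\times(-1,1)\to(0,1)^{a+1}$. By compactness there is $\epsilon>0$, depending only on $a$, such that every point within $\epsilon$ of $\iota(u,0)$ has the form $\iota(u',t)$ with $u'$ within $1/4$ of $u$.

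Pad the map $F$ of Lemma 4 with zeros, and split it into $B=\lceil(M+1)/a\rceil$ blocks $F_i:\Sigma\to\mathbb R^a$. For large $M$,
$$B(a+1)\le(M+1)(1+1/a)+a+1\le(1+\theta)M\le dn .$$
On the sphere $\Sigma\subset[0,1]^{dn}$, let $f$ consist of the blocks $\iota(F_i\bmod\mathbb Z^a,0)$ followed by zeros. Extend $f$ to the cube with values in $[0,1]^{dn}$.

**Unwrapping an approximation.** Suppose that $\|f-g\|_\infty<\epsilon$. Lemmas 1 and 2 give an injective continuous map $\Sigma\to\mathbb R^q$ whose first $dn$ coordinates are within $\epsilon$ of $f$.

Its $i$-th block has the form $\iota(u_i,t_i)$. Replace this block by $(\tilde u_i,t_i)\in\mathbb R^{a+1}$, where $\tilde u_i$ is the unique lift of $u_i$ within $1/4$ of $F_i$. The new map is continuous. It is injective because it determines the old map. Among its $q\le2M-3$ coordinates, $M+1$ are within $1/4$ of $F$. This contradicts Lemma 4. ∎

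## F Proof of Proposition 4

We use the duality method of [9]. Write $x_k$ for the input tokens and $z_k=x_k+E_k$. The offsets will be chosen so that the cubes $E_k+[0,1]^d$ are disjoint.

Heads add, and each can write to any row. It thus suffices to approximate $n$-tuples of scalar functions by the span $V$ of scalar head outputs. The residual term is absorbed into the target. Let $(\mu_k)_{k\in[n]}$ be finite signed measures on $[0,1]^{d\times n}$ that annihilate $V$.

### F.1 Separating the tokens

Let $v_l$ be the first entry of $z_l$. Fix continuous functions $\kappa_{kl}(X)$ such that the scores $(\beta+\gamma\cdot z_k)\kappa_{kl}$ are available for all $\beta\in\mathbb R$ and $\gamma\in\mathbb R^d$. Put
$$H_k(\beta)=\frac{\sum_lv_le^{\beta\kappa_{kl}}}{\sum_le^{\beta\kappa_{kl}}}.$$
Then $\sum_k\int H_k(\beta+t\gamma\cdot z_k)\,d\mu_k=0$ for all $t$. Differentiate $i$ times at $t=0$. This shows that the function
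$$\beta\mapsto\sum_k\int(\gamma\cdot z_k)^iH_k(\beta)\,d\mu_k$$
has vanishing $i$-th derivative. It is bounded, so it is constant.

The powers $(\gamma\cdot z)^i$ span all polynomials, and the tokens lie in disjoint cubes. By the Weierstrass theorem, for every $k$ and every continuous $\varphi$,
$$\int\varphi(x_k)H_k(\beta)\,d\mu_k\quad\text{does not depend on }\beta. \tag{1}$$

### F.2 Scalar tokens

Let $d=1$ and $\kappa_{kl}=z_l$. Fix a degree $K\ge1$. We choose $E$ so that the closure of $V$ contains all tuples of polynomials of degree at most $K$, which suffices.

Take rationally independent $e_2,\dots,e_n\in(1,2)$. Set $E_1=0$ and $E_l=-Le_l$, and let $y_l=z_1-z_l$ for $l\ge2$. For a nonzero $\alpha\in\mathbb N_0^{n-1}$ with entry sum $|\alpha|_1$, the values of $\alpha\cdot y$ lie in
$$I_\alpha=L\,\alpha\cdot e+[-|\alpha|_1,|\alpha|_1].$$
For large $L$, each $I_\alpha$ with $|\alpha|_1\le K$ is disjoint from every other $I_{\alpha'}$. Indeed, if $|\alpha'|_1\ge3K$, this holds once $L\ge4$. The finitely many remaining indices have distinct values of $\alpha'\cdot e$.

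For large $\beta$, expanding the logarithm gives
$$H_k'(\beta)=\partial_\beta^2\log\Big(1+\sum_{l\ge2}e^{-\beta y_l}\Big)=\sum_{\alpha\ne0}c_\alpha(\alpha\cdot y)^2e^{-\beta\alpha\cdot y},$$
with absolute and uniform convergence. Here $c_\alpha=(-1)^{|\alpha|_1-1}(|\alpha|_1-1)!/\alpha!$ is nonzero.

Let $\nu_\alpha$ be the image of $\varphi(x_k)\mu_k$ under $\alpha\cdot y$. By (1), the Laplace transform of $\sum_\alpha c_\alpha t^2\nu_\alpha(dt)$ vanishes for large $\beta$. So this measure is zero. By the disjointness of the supports, $\nu_\alpha=0$ whenever $|\alpha|_1\le K$.

Thus $\mu_k$ annihilates $\varphi(x_k)(\alpha\cdot y)^i$ for these $\alpha$ and all $i\ge0$. These powers span the polynomials in $y$ of degree at most $K$, because no nonzero polynomial of that degree vanishes on $\{\alpha\in\mathbb N_0^{n-1}:|\alpha|_1\le K\}$. Since $(x_k,y)$ are affine coordinates on $\mathbb R^n$, the measure $\mu_k$ annihilates all polynomials of degree at most $K$. The Hahn–Banach theorem proves (a).

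### F.3 Rotary heads

Use the query $(\beta+\gamma\cdot z_k)u$, where $u=(1,0,\dots,1,0)\in\mathbb R^{2n}$. Then
$$\kappa_{kl}=\langle W_Kz_l+b_K,\,R^{k-l}u\rangle .$$
The matrix $R$ has $2n$ distinct eigenvalues, and $u$ has a nonzero component in each eigenspace. So the vectors $R^iu$ with $|i|<n$ are linearly independent. For a fixed $k$, we can therefore make each $\kappa_{kl}$ an arbitrary affine function of $x_l$.

Choose $\kappa_{kk}=0$. For $l\ne k$, choose $e^{\kappa_{kl}}=t_lu_l$, where $t_l>0$, $u_l=e^{\xi_l\cdot x_l}$ and $\xi_l\in\mathbb R^d$ is arbitrary. Then
$$H_k(1)=v_k+\frac{\sum_{l\ne k}t_lu_l(v_l-v_k)}{1+\sum_{l\ne k}t_lu_l}.$$
By (1), the integral of $\varphi(x_k)H_k(1)$ equals that of $\varphi(x_k)H_k(0)$, which does not depend on the $t_l$. Differentiate once in each $t_l$ and let all $t_l\to0$. After dividing by $(-1)^n(n-2)!$, we get
$$\int\varphi(x_k)\,e^{\sum_{l\ne k}\xi_l\cdot x_l}\sum_{l\ne k}(v_l-v_k)\,d\mu_k=0 .$$

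Choose the first row of $E$ so that its entries differ by more than $1$ from each other and from their mean. Then $\sum_{l\neq k}(v_l-v_k)$ never vanishes. The products of the other two factors span a dense subspace by the Stone–Weierstrass theorem. Hence $\mu_k=0$, which proves (b). ∎

## G Proof of Theorem 5

For (b), note that $dn\le M+d$. If $D\le2d-1$, then
$$D(n+b)\le2dn-n+2db\le2M+2d(b+1)-n\le2M-3,$$
so Theorem 1 applies.

For (a), we adapt the selective shift of [30, 31] and combine it with reversible register updates in the style of [2]. Unused layers are set to the identity, so we may apply any pattern of the cycle at any time.

### G.1 Realizable maps

Call an offset matrix $E\in\mathbb R^{D\times n}$ *$R$-spaced* if any two entries in the same row differ by at least $2R+2$. Call a continuous map $T:\mathbb R^{D\times n}\to\mathbb R^{D\times n}$ *realizable* if the following holds. For all $R,\delta>0$, every $R$-spaced $E$, and every $E'$, some composition $t$ of blocks satisfies
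$$|t(Z+E)-T(Z)-E'|<\delta\qquad\text{whenever }|Z|\le R .$$
Realizable maps are closed under composition. To see this, choose a widely spaced intermediate offset, and use the uniform continuity of the second map on a bounded set.

**Moving offsets.** The entries of row $a$ lie in the separated intervals $E_{a,k}+[-R,R]$. A trapezoid function made of four ReLUs translates one such interval by any amount and fixes the others. Move the intervals one at a time to distinct remote positions, and then one at a time to their targets. This realizes the identity exactly.

In the constructions below we may therefore choose the input offsets freely, provided that the output offsets are widely spaced.

**Changing one entry.** Let $\phi$ be continuous and piecewise linear with at most one breakpoint. The update $Z_{a,k}\leftarrow\phi(Z_{a,k})$ is realizable. Give token $k$ the highest offset in row $a$. The required residual function is zero on all lower intervals. It needs two breakpoints to reach the interval of token $k$ and at most one inside it, so three ReLUs suffice.

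**Using one connection.** Suppose that $k$ attends to $l\ne k$ in some pattern, and let $a\ne a'$ be rows. We realize
$$Z_{a,k}\leftarrow Z_{a,k}+c\,(Z_{a',l}-Z_{a',k}) \tag{2}$$
for any $c\in\mathbb R$.

Give token $k$ the lowest offset in row $a'$ and token $l$ the highest. Let $y_i$ denote the entries of this row, including offsets. Let $y_*$ be the midpoint of the gap above the interval of token $k$. Use two heads whose keys and values are the $y_i$. Their queries at token $i$ are $\tau$ and $\tau(y_i-y_*)$.

Before scaling by $\tau$, all score margins are at least one. By the hardmax condition, a suitable $\tau$ makes both heads arbitrarily close to hard selections. At a token $i\ne k$, both select the largest visible value. At token $k$, the first selects $y_l$ and the second selects $y_k$.

Add $c$ times the difference of the heads to row $a$. This performs (2) and shifts $E_{a,k}$ by a constant. The shift is harmless if row $a$ was spaced widely enough.

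### G.2 All invertible linear maps

Doubling $Z_{a',l}$ before (2) and halving it afterwards realizes the addition of $c(2Z_{a',l}-Z_{a',k})$ to $Z_{a,k}$. Combining this with (2), we can add any multiple of $Z_{a',l}$ alone, or of $Z_{a',k}$ alone.

Every token attends to another token, the union of the patterns is strongly connected, and $D\ge2$. So these elementary additions define a strongly connected directed graph on the $Dn$ entries.

For distinct entries $u,v,w$, the commutator of the additions $u\to v$ and $v\to w$ is an addition $u\to w$. By induction along shortest paths, every elementary addition is realizable. Together with scalings of single entries, these generate all invertible linear maps of $\mathbb R^{Dn}$.

### G.3 Finishing the proof

Let $x\in\mathbb R^{dn}$ be the first $d$ rows, and let $y$ be one entry of the other $d$ rows. Fix $\omega\in\mathbb R^{dn}\setminus\{0\}$ and $\beta,c\in\mathbb R$. The map $\phi(\xi)=\xi+\mathrm{ReLU}(\xi+\beta)$ and its inverse are both piecewise linear with one breakpoint. Perform the following realizable updates:

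1. Change coordinates in $x$ linearly, so that one entry is $\xi=\omega\cdot x$.
2. Apply $\phi$ to this entry, and add $c$ times the entry to $y$.
3. Apply $\phi^{-1}$ to this entry, and subtract $c$ times the entry from $y$.
4. Undo the change of coordinates.

The net effect is to add $c\,\mathrm{ReLU}(\omega\cdot x+\beta)$ to $y$ and leave everything else unchanged.

Sums of such terms approximate every continuous function on the cube uniformly [22]. Starting from zero padding, we can therefore accumulate an approximation of each entry of $f(X)$ in the last $d$ rows. A final linear map exchanges the two groups of rows. Taking a spaced positional embedding $E$ and the output offset $E'=0$ completes the proof. ∎
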